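# Generalized Trees and Low-Degree Polynomials in the Estimation of Exchangeable Arrays

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider estimating a random tensor, or a feature of the variables that generate it, from a copy corrupted by Gaussian noise. For rank-one matrices, Montanari and Wein showed that the best constant-degree polynomials are sums over trees, and therefore match approximate message passing (AMP). They asked how to recognize the problems for which this happens, and what should replace AMP in the others. We study these questions for every exchangeable array with bounded entries and a law independent of the dimension $n$, at signal-to-noise ratio $\lambda n^{-\alpha}$ per entry.

We prove that the optimal error of constant-degree polynomials is approached by sums over hypergraphs in which every $t$ edges cover at least $\alpha t$ non-root vertices, and we give a formula for this error. For all but countably many $\alpha$, it is a conditional variance that polynomials of degree $n^{o(1)}$ cannot improve. For denoising tensors determined by vertex labels from a finite set, we compute it by a finite procedure at all but finitely many $\alpha$. No procedure covers all models: already for arrays of order at most three, it is undecidable whether tree-structured polynomials are optimal.

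## 1 Introduction

Predictions about computational barriers in high-dimensional estimation come mainly from two classes of algorithms. AMP has a rigid iterative form and an exactly computable error. Low-degree polynomials (Low-Deg) form a much larger class, whose best error is usually known only through bounds tailored to one model. It is natural to ask when the two classes agree.

The basic positive result concerns $Y=\theta\theta^{\mathsf T}/\sqrt n+Z$, where $Z$ is a GOE matrix and the $\theta_i$ are i.i.d.

**Theorem 1.1** ([MW]). *If the prior is sub-Gaussian with nonzero mean, the optimal mean squared error of degree-$D$ polynomials converges, as $n\to\infty$ and then $D\to\infty$, to the error of Bayes AMP.*

The key step is to show that only polynomials indexed by trees matter. The theorem has since been extended to degree $o(n^{1/60})$ by Li [Li], and to degree $o(n)$, under a stability condition, by Fu, Jones, Sohn and Wein [FJSW].

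The agreement is not universal. In tensor PCA, AMP needs a polynomially larger signal than other efficient methods [RM, HSS]. Montanari and Wein therefore asked for a principled way to identify the problems that AMP solves optimally, and for guidance on modifying it elsewhere.

Thresholds for low-degree estimation have been found in a number of individual models [SW, SoW, FS, EGV]. Two results treat families of models. Kunisky [Ku] studies detection in block models with vertex labels. Tsirkas, Wang and Zadik [TWZ] relate Low-Deg bounds to the Franz–Parisi potential in a class of Gaussian additive models. To our knowledge, there has been no description of the optimal polynomial, or of its error, for a general exchangeable signal.

We give such a description for arrays with bounded entries and a law that does not depend on $n$. The order of the array is arbitrary, and latent variables may be attached to vertices, pairs, triples and so on. At signal-to-noise ratio $\lambda n^{-\alpha}$ per entry, we establish the following.

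- For every $\alpha$ and $\lambda$, constant-degree polynomials reduce to an explicit family of generalized trees, and their optimal error is the value of an explicit quadratic problem (Theorem 2.1).
- For all but countably many $\alpha$, this error is a conditional variance and is optimal among polynomials of degree $n^{o(1)}$ (Theorem 2.2). For denoising a single array of order $k>\alpha$, it is approached in polynomial time without knowledge of the model (Corollary 2.3).
- For denoising with finitely many vertex labels, the error is a staircase in $\alpha$, computed by refining partitions (Theorem 2.4).
- For general finite models, the optimality of tree-structured polynomials is undecidable (Theorem 2.5).

The main idea is to condition on everything that can be estimated consistently by counting sparse subgraphs. We show that this information has a closure property: given it, the signal on any sparse extension of a vertex set is independent of the latent variables on that set. Conditional cumulants therefore vanish on every hypergraph with a sparse part. This replaces the centering of connected components in [MW].

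We use the cumulant bound of Schramm and Wein [SW], whose conditional versions appear in [EGV, Li]. The notion of sparse extension comes from the zero-one law of Shelah and Spencer [SS].

Section 2 states the results. Sections 3 and 4 prove the upper and lower bounds in Theorems 2.1 and 2.2. Sections 5 and 6 prove Theorems 2.4 and 2.5. The appendices contain the remaining proofs.

## 2 Main results

### 2.1 Background: exchangeable arrays and Low-Deg

Let $(U_S)$ be i.i.d. uniform variables on $[0,1]$, indexed by the finite subsets $S$ of $\{1,2,\dots\}$, including the empty set. Put $\mathcal U_B=\sigma(U_S:S\subseteq B)$. For a tuple $I=(i_1,\dots,i_k)$ of distinct vertices, let $U_I=(U_{\{i_s:s\in T\}})_{T\subseteq[k]}$.

A *model* consists of measurable functions $\phi_1,\dots,\phi_N,\psi$ with values in $[-1,1]$, none depending on $n$. The function $\phi_a$ has an order $k_a\in[k]$. An *edge* is a pair $e=(a,I)$, where $I$ is a tuple of $k_a$ distinct vertices. For every edge with vertices in $[n]$ we observe
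$$Y_e=\sqrt p\,X_e+Z_e,\qquad X_e=\phi_a(U_I),$$
where the $Z_e$ are independent standard Gaussians.

The *target* is $x=\psi(U_{(1,\dots,m)})$ for some $m\ge0$, and $B_0=[m]$ is the set of *roots*. By the Aldous–Hoover theorem [Ka], every infinite jointly exchangeable array with entries in $[-1,1]$ has this form. Define
$$\mathrm{MMSE}_{\le D}=\inf_{\deg f\le D}\mathbb E\,(x-f(Y))^2 .$$
The minimizer is an orthogonal projection of $x$, so its $L^2$ norm is at most one. We write $\|\cdot\|$ for the $L^2$ norm.

### 2.2 Background: diagrams

A *diagram* $H$ is a finite multiset of edges, which we treat as a multi-index. Thus $|H|$, $H!$, $\binom HR$, $H+G$, $R\le H$ and $X^H=\prod_{e\in H}X_e$ have their usual meanings. Let $V(H)$ be its vertex set. For $\alpha>0$ and a finite vertex set $B$, put
$$v_B(H)=|V(H)\setminus B|,\qquad \delta_B(H)=v_B(H)-\alpha|H|,\qquad g_{H,B}=\mathbb E[X^H\mid\mathcal U_B].$$

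We say that, over $B$, the diagram $H$ is

- *safe* if $\delta_B(R)>0$ for every nonempty $R\le H$;
- *weakly safe* if $\delta_B(R)\ge0$ for every $R\le H$;
- *balanced* if it is weakly safe and $\delta_B(H)=0$.

The empty diagram has all three properties. When $B=B_0$ we omit it from the notation.

Let $h_j$ be the monic Hermite polynomials, and let $h_H(Y)=\prod_e h_{H(e)}(Y_e)$. The polynomial attached to $H$ is
$$f_H(Y)=p^{-|H|/2}\operatorname{Av}_\iota\, h_{\iota H}(Y),$$
where the average is over injections $\iota:B_0\cup V(H)\to[n]$ fixing $B_0$. It has degree $|H|$ and takes $O(n^{v(H)})$ operations to evaluate.

If $y$ is $\mathcal U_A$-measurable and $\iota$ is injective on $A$, then $y^\iota$ denotes $y$ with each $U_S$ replaced by $U_{\iota S}$.

### 2.3 Statement of main results

For weakly safe $H,H'$, let $c_H=\mathbb E[xX^H]$ and
$$M_{HH'}=\sum_{R,R'}\binom HR\binom{H'}{R'}\frac{R!}{\lambda^{|R|}}\sum_{\tau}\mathbb E\Big[\big(g_{H-R,\,B_0\cup V(R)}\big)^\tau\,g_{H'-R',\,B_0\cup V(R')}\Big].$$
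Here $R\le H$ and $R'\le H'$ are balanced. The map $\tau$ runs over the bijections $B_0\cup V(R)\to B_0\cup V(R')$ that fix $B_0$ and send $R$ to $R'$. Define
$$\mathsf m(\alpha,\lambda)=\inf_b\big\{\mathbb E x^2-2\langle b,c\rangle+\langle b,Mb\rangle\big\},$$
where $b$ runs over finitely supported vectors indexed by weakly safe diagrams.

**Theorem 2.1.** *Fix a model and $\alpha,\lambda>0$, and let $p=\lambda n^{-\alpha}$.*

*(a) For every $\varepsilon>0$, some linear combination of the $f_H$ with $H$ weakly safe, with coefficients independent of $n$, has limiting error at most $\mathsf m(\alpha,\lambda)+\varepsilon$.*

*(b) For every constant $D$, we have $\liminf_n\mathrm{MMSE}_{\le D}\ge\mathsf m(\alpha,\lambda)$.*

For most exponents the answer is simpler and holds for growing degree. Let $\mathcal F_B^\alpha$ be the $\sigma$-algebra generated by the $g_{H,B}$ with $H$ safe over $B$ at exponent $\alpha$. Set
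$$\mathsf m(\alpha)=\mathbb E\operatorname{Var}(x\mid\mathcal F^\alpha_{B_0}).$$
This function is nondecreasing, so it has at most countably many discontinuities.

**Theorem 2.2.** *Fix a model and $\alpha>0$, and let $p=n^{-\alpha+o(1)}$.*

*(a) For every $\varepsilon>0$, some fixed linear combination of the $f_H$ with $H$ safe has limiting error at most $\mathsf m(\alpha)+\varepsilon$.*

*(b) If $0<\alpha'<\alpha$ and $\gamma<(\alpha-\alpha')/(k+1)$, then $\liminf_n\mathrm{MMSE}_{\le n^\gamma}\ge\mathsf m(\alpha')$.*

*In particular, if $\mathsf m$ is continuous at $\alpha$, then $\mathrm{MMSE}_{\le D_n}\to\mathsf m(\alpha)$ whenever $D_n\to\infty$ and $D_n=n^{o(1)}$.*

Thus, away from countably many exponents, any accuracy reached with degree $n^{o(1)}$ is reached up to $\varepsilon$ in polynomial time.

We speak of *denoising* when there is one array, of order $k$, and $x=X_{(1,\dots,k)}$.

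**Corollary 2.3.** *Consider denoising with $p=n^{-\alpha+o(1)}$ and $0<\alpha<k$. There are polynomial-time estimators $\hat x_1,\hat x_2,\dots$, depending only on $k,\alpha,p$, such that for every model*
$$\limsup_{L\to\infty}\ \lim_{n\to\infty}\mathbb E(x-\hat x_L)^2\le\mathsf m(\alpha).$$

Next suppose that $X_I=\phi(\theta_{i_1},\dots,\theta_{i_k})$, where $k\ge2$ and the $\theta_i$ are i.i.d. with a law $\pi$ of full support on a finite set $\Omega$. For a partition $\mathcal P$ of $\Omega$, with equivalence relation $\sim$, and for $T\subseteq[k]$, put
$$\phi_{T,\mathcal P}(\omega)=\mathbb E\big[\phi(\theta_1,\dots,\theta_k)\ \big|\ \theta_s=\omega_s\text{ for }s\in T,\ \ \theta_s\sim\omega_s\text{ for }s\notin T\big].$$

Fix $j\in\{2,\dots,k\}$ and start from the trivial partition. Repeatedly replace $\mathcal P$ by its coarsest refinement $\mathcal P'$ such that every $\phi_{T,\mathcal P}$ with $|T|=j$ depends only on the $\mathcal P'$-classes of its arguments. Call the final partition $\mathcal P_j$, and set
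$$\mathsf e_j=\mathbb E\big(\phi-\phi_{\emptyset,\mathcal P_j}\big)^2.$$
Note that $\mathsf e_k=0$.

**Theorem 2.4.** *Consider denoising in this finite-label model, with $p=n^{-\alpha+o(1)}$ and $\alpha\notin\{\frac k2,\frac{k+1}2,\dots,k-1\}$. There is $\gamma>0$ such that, whenever $D_n\to\infty$ and $D_n\le n^\gamma$,*
$$\lim_n\mathrm{MMSE}_{\le D_n}=\mathsf m(\alpha)=\begin{cases}\operatorname{Var}(x),&\alpha>k-1,\\ \mathsf e_j,& k-\frac{j+1}2<\alpha<k-\frac j2,\quad 2\le j\le k-1,\\ 0,&\alpha<k/2.\end{cases}$$

For example, let $k=4$ and let each label be a pair $(u,v)$ of independent uniform signs. For $\phi=\frac12(u_1u_2u_3+v_1v_2v_3v_4)$, the error steps from $\frac12$ to $\frac14$ to $0$ as $\alpha$ decreases through $\frac52$ and $2$. For $\phi=\frac12(u_1u_2+u_1u_2v_3v_4)$, it drops to zero at $\alpha=3$, because learning $u$ lowers the order of the second term. The refinement resembles the leap decompositions of multi-index models [ABM, DLB].

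Our last result concerns *parity models*, in which $x$ and every $X_e$ are products of independent uniform latent signs. Call a monomial in $Y$ *tree-structured* if the bipartite graph joining its observations to their latent signs is a forest. Linear combinations of these monomials are our formal counterpart of AMP, in analogy with [MW].

**Theorem 2.5.** *There is an algorithm that takes a finite presentation of a group $\mathsf G$ and a word $W$, and outputs a rational $\lambda_0>0$ and a parity model with arrays of order at most three, with the following properties for $p=\lambda n^{-1/2}$.*

*(a) If $W=1$ in $\mathsf G$, then for every $\lambda>0$ a polynomial of constant degree has error tending to $0$.*

*(b) If $W\ne1$ in $\mathsf G$ and $\lambda\le\lambda_0$, then $\mathrm{MMSE}_{\le n/2}=1-O(n^{-1/2})$.*

*(c) In both cases, the best tree-structured polynomial has error $1$.*

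The word problem for groups is undecidable [Bo]. Hence no algorithm decides, from a finite model and a signal-to-noise ratio, whether tree-structured polynomials are asymptotically optimal among Low-Deg estimators. Nor can an algorithm tell whether the limiting Low-Deg error is $0$ or $1$.

**Relation to AMP.** Suppose that all arrays have order $k$, there is one root, and $\alpha=k-1$. Then the component of the root in a weakly safe diagram is a hypertree. For $k=2$ these are the trees of [MW], and summing over one edge is the matrix-vector product of AMP. At other exponents the elementary sums are larger tensor contractions, acting on messages indexed by tuples. Theorem 2.1 identifies the contractions that suffice. In Theorem 2.4, the AMP exponent $k-1$ is the only jump exactly when $\mathsf e_2=0$, for nonconstant $\phi$.

**Testing.** Taking $m=0$ and letting $U_\emptyset$ choose between two models gives a testing problem. Suppose neither model depends otherwise on $U_\emptyset$. At continuity points, the limiting error of degree-$n^{o(1)}$ polynomials is then zero if some safe diagram has different expectations in the two models, and trivial otherwise.

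**Limitations.** The lower bounds are for polynomials, not for all efficient algorithms. Priors that become sparser with $n$ are not covered. At a jump of $\mathsf m$, the exact error is determined only for constant degree. Growing degree can do better there, as it does for centered rank-one priors. For the rank-one problem itself, [Li, FJSW] are stronger than our results.

## 3 Proof of Theorems 2.1 and 2.2: Upper bounds

We repeatedly use one consequence of the independence of the $U_S$: if $A\cap A'\subseteq B$, then $\mathcal U_A$ and $\mathcal U_{A'}$ are conditionally independent given $\mathcal U_B$. Also, $g_{H,B}$ does not change when the vertices of $H$ outside $B$ are renamed injectively outside $B$.

### 3.1 Learnable functions

Fix $\alpha$, write $\mathcal F_B=\mathcal F_B^\alpha$, and let $\mathcal F$ be the $\sigma$-algebra generated by all the $\mathcal F_B$. We call $\mathcal F_B$-measurable variables *learnable on $B$*. Let $\mathcal A_B$ be the linear span of the $g_{H,B}$ with $H$ safe over $B$.

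**Lemma 3.1.**

*(a) The space $\mathcal A_B$ is dense in $L^2(\mathcal F_B)$, and $\bigcup_B\mathcal A_B$ is dense in $L^2(\mathcal F)$.*

*(b) If $G$ is safe over $B$ and $w\in L^2(\mathcal F)$, then $\mathbb E[wX^G\mid\mathcal U_B]$ is learnable on $B$.*

*(c) If $y\in L^2(\mathcal U_B)$, then $\mathbb E[y\mid\mathcal F]=\mathbb E[y\mid\mathcal F_B]$. If moreover $G$ is safe over $B$, then*
$$\mathbb E[yX^G\mid\mathcal F]=\mathbb E[y\mid\mathcal F]\;\mathbb E[X^G\mid\mathcal F].$$

*Proof.* (a) Given two safe diagrams, make their vertices outside $B$ disjoint. Their sum is then safe, and $g_{H+H',B}=g_{H,B}\,g_{H',B}$. So $\mathcal A_B$ is an algebra of bounded functions containing the constants. Renaming vertices shows that $\mathcal A_B\subseteq\mathcal A_{B'}$ for $B\subseteq B'$. An algebra of this kind is dense in $L^2$ of the $\sigma$-algebra it generates.

(b) By (a), we may take $w=g_{H,B'}$, where $B'\supseteq B\cup V(G)$ and $H$ is safe over $B'$. Then $\mathbb E[wX^G\mid\mathcal U_B]=g_{G+H,B}$. For $R_1\le G$ and $R_2\le H$,
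$$\delta_B(R_1+R_2)\ge\delta_B(R_1)+\delta_{B'}(R_2).\tag{3.1}$$
Hence $G+H$ is safe over $B$.

(c) The variable $y_0=y-\mathbb E[y\mid\mathcal F_B]$ is $\mathcal U_B$-measurable and orthogonal to $L^2(\mathcal F_B)$. By (b), $\mathbb E[y_0wX^G]=0$ for every $w\in L^2(\mathcal F)$. Thus $\mathbb E[y_0X^G\mid\mathcal F]=0$. The empty diagram gives the first claim, and general $G$ gives the second. ∎

### 3.2 Asymptotics of the diagram polynomials

We need weighted versions of $f_H$. For a finite set $A\supseteq B_0\cup V(H)$ and $w\in L^2(\mathcal U_A)$, let
$$f_{H,w}=p^{-|H|/2}\operatorname{Av}_\iota\, w^\iota\,h_{\iota H}(Y),$$
where $\iota$ runs over injections $A\to[n]$ fixing $B_0$. These are tools for the proof and need not be functions of $Y$ alone.

**Lemma 3.2.**

*(a) If $H$ is safe and $p=n^{-\alpha+o(1)}$, then $f_H\to g_H$ in $L^2$.*

*(b) If $H,H'$ are weakly safe and $p=\lambda n^{-\alpha}$, then $\mathbb E[xf_H]=c_H$ and $\mathbb E[f_Hf_{H'}]\to M_{HH'}$. Moreover, $\limsup_n\|f_{H,w}\|\le C(H,\lambda)\|w\|$.*

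*(c) In the setting of (b), let $w=g_{G,A}$ with $G$ safe over $A$. Then $H+G$ is weakly safe and $\|f_{H,w}-f_{H+G}\|\to0$.*

*Proof.* Put $\Xi_R(y)=p^{-|R|/2}\operatorname{Av}_\iota y^\iota h_{\iota R}(Z)$. The identity $h_j(\mu+z)=\sum_i\binom ji\mu^{j-i}h_i(z)$ gives
$$f_{H,w}=\sum_{R\le H}\binom HR\,\Xi_R(wX^{H-R}).$$

In $\mathbb E[\Xi_R(y)\Xi_{R'}(y')]$, only pairs of injections with $\iota R=\iota'R'$ contribute. Such a pair determines a bijection $\tau$ as in the definition of $M$, and each $\tau$ occurs with probability $(1+o(1))n^{-v(R)}$. Given $\tau$, the two images have no further common vertex with probability $1-O(1/n)$. Write $\bar y=\mathbb E[y\mid\mathcal U_{B_0\cup V(R)}]$, and define $\bar y'$ likewise using $R'$. Then
$$\mathbb E[\Xi_R(y)\Xi_{R'}(y')]=p^{-|R|}n^{-v(R)}\Big(R!\sum_\tau\mathbb E[\bar y^\tau\bar y']+o(1)\Big).\tag{3.2}$$

Consequently $\Xi_R(y)\to0$ in $L^2$ if $\delta(R)>0$. When the prefactor in (3.2) is bounded, $\Xi_R(y)-\Xi_R(\bar y)\to0$. Since $\Xi_\emptyset(\bar y)=\bar y$, part (a) follows.

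In the setting of (b), we obtain
$$f_{H,w}=\sum_{R\le H\text{ balanced}}\binom HR\,\Xi_R\big(\mathbb E[wX^{H-R}\mid\mathcal U_{B_0\cup V(R)}]\big)+o_{L^2}(1).\tag{3.3}$$
Together with (3.2), this gives the second-moment claims. The identity $\mathbb E[xf_H]=c_H$ follows by averaging over $Z$.

For (c), inequality (3.1) shows that $H+G$ is weakly safe and that its balanced subdiagrams are contained in $H$. Every edge of $G$ has a vertex outside $A$, so $G$ and $H$ share no edge. The expansions (3.3) of $f_{H,w}$ and $f_{H+G}$ therefore have the same main terms. ∎

Part (b) proves Theorem 2.1(a). Part (a) and Lemma 3.1(a) prove Theorem 2.2(a).

## 4 Proof of Theorems 2.1 and 2.2: Lower bounds

### 4.1 Conditional cumulants

Let $\mathcal G$ be a sub-$\sigma$-algebra of $\sigma(U)$. For a bounded function $y$ of $U$, and a variable $r$ with finite moments, define formal power series
$$\frac{\mathbb E[ye^{\langle t,X\rangle}\mid\mathcal G]}{\mathbb E[e^{\langle t,X\rangle}\mid\mathcal G]}=\sum_H\kappa(y;H)\frac{t^H}{H!},\qquad \frac{\mathbb E[re^{\langle t,Y\rangle}\mid\mathcal G]}{\mathbb E[e^{\langle t,Y\rangle}\mid\mathcal G]}=\sum_HK(r;H)\frac{t^H}{H!}.$$
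Thus $\kappa(y;H)$ is the conditional joint cumulant of $y$ and $(X_e)_{e\in H}$, and $K(y;H)=p^{|H|/2}\kappa(y;H)$. The recursion
$$\kappa(y;H)=\mathbb E[yX^H\mid\mathcal G]-\sum_{R\lneq H}\binom HR\kappa(y;R)\,\mathbb E[X^{H-R}\mid\mathcal G]$$
gives, by induction,
$$\|\kappa(y;H)\|_q\le(|H|+1)^{|H|}\,\|y\|_q,\qquad q\in\{2,\infty\}.\tag{4.1}$$

The next lemma is the bound of [SW], in conditional form and with $r$ allowed to depend on the noise.

**Lemma 4.1.** *For every polynomial $f$ of degree at most $D$,*
$$\big(\mathbb E[rf(Y)]\big)^2\le\|f(Y)\|^2\sum_{|H|\le D}\frac{\|K(r;H)\|^2}{H!},$$
*where the sum is over diagrams with vertices in $[n]$.*

*Proof.* Let $u=\sum_{|H|\le D}K(r;H)h_H(Z)/H!$. Gaussian integration gives
$$\mathbb E[h_H(Z)e^{\langle t,Y\rangle}\mid\mathcal G]=t^H\,\mathbb E[e^{\langle t,Y\rangle}\mid\mathcal G].$$
So the series $\mathbb E[ue^{\langle t,Y\rangle}\mid\mathcal G]$ and $\mathbb E[re^{\langle t,Y\rangle}\mid\mathcal G]$ agree through order $D$. Hence $\mathbb E[rf]=\mathbb E[uf]$. Apply Cauchy–Schwarz and the orthogonality of the Hermite polynomials. ∎

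The following lemma is the central step.

**Lemma 4.2.** *Take $\mathcal G=\mathcal F$, and let $y$ be bounded and $\mathcal U_B$-measurable. Then $\kappa(y;H)$ is learnable on $B\cup V(H)$. If it is not almost surely zero, then*
$$\delta_B(H)\le\delta_B(R)\quad\text{for every }R\le H.$$
*In particular $\delta_B(H)\le0$, with equality only if $H$ is balanced over $B$.*

*Proof.* Learnability follows from the recursion and Lemma 3.1(c).

Choose $R\le H$ minimizing $\delta_B(R)$, and among the minimizers take a maximal one. Suppose $R\ne H$, and put $B'=B\cup V(R)$. For every nonempty $G\le H-R$,
$$\delta_{B'}(G)=\delta_B(R+G)-\delta_B(R)>0.$$
Thus $H-R$ and all its subdiagrams are safe over $B'$.

The variables $y$ and $(X_e)_{e\in R}$ are $\mathcal U_{B'}$-measurable. By Lemma 3.1(c), their mixed conditional moments with $(X_e)_{e\in H-R}$ factor. A joint cumulant of two nonempty families whose mixed moments factor is zero. ∎

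### 4.2 Growing degree

**Lemma 4.3.** *Let $p=n^{-\alpha+o(1)}$, $0<\alpha'<\alpha$ and $\gamma<(\alpha-\alpha')/(k+1)$. Suppose $\mathcal G$ is such that $\kappa(x;H)=0$ whenever $v(H)>\alpha'|H|$. Then*
$$\liminf_n\mathrm{MMSE}_{\le n^\gamma}\ge\mathbb E\operatorname{Var}(x\mid\mathcal G).$$

*Proof.* Let $r=x-\mathbb E[x\mid\mathcal G]$. Then $K(r;\emptyset)=0$, and $K(r;H)=p^{|H|/2}\kappa(x;H)$ for nonempty $H$.

There are at most $n^{\alpha't}\big(N(m+\alpha't)^k\big)^t$ ordered lists of $t$ edges covering at most $\alpha't$ non-root vertices. Each diagram $H$ with $t$ edges corresponds to $t!/H!$ lists. By (4.1), the sum in Lemma 4.1 is at most
$$\sum_{1\le t\le n^\gamma}\frac{p^t(t+1)^{2t}}{t!}\,n^{\alpha't}\big(N(m+\alpha't)^k\big)^t\le\sum_{1\le t\le n^\gamma}\big(Ct^{k+1}n^{\alpha'}p\big)^t=o(1).$$
For the optimal $f$ we have $\|f\|\le1$. Therefore
$$\mathbb E(x-f)^2\ge\|r\|^2-2|\mathbb E[rf]|=\|r\|^2-o(1).\qquad∎$$

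To prove Theorem 2.2(b), let $\mathcal G$ be the $\sigma$-algebra $\mathcal F$ constructed with exponent $\alpha'$. Lemma 4.2 verifies the hypothesis of Lemma 4.3. Lemma 3.1(c) gives $\mathbb E\operatorname{Var}(x\mid\mathcal G)=\mathsf m(\alpha')$. ∎

### 4.3 Reduction to generalized trees

We now prove Theorem 2.1(b). Let $p=\lambda n^{-\alpha}$ and $\mathcal G=\mathcal F$, with exponent $\alpha$. Fix $D$ and $\varepsilon\in(0,1)$.

Let $\mathcal W$ be the set of fixed linear combinations of the $f_H$ with $H$ weakly safe. Choose $f^*\in\mathcal W$ with limiting error at most $\mathsf m(\alpha,\lambda)+\varepsilon^2$, and put $r=x-f^*$. Constants denoted by $C$ below do not depend on $\varepsilon$ or $f^*$.

Adding a multiple of $T\in\mathcal W$ to $f^*$ cannot lower the limiting error by more than $\varepsilon^2$. Hence
$$\lim_n|\mathbb E[rT]|\le\varepsilon\lim_n\|T\|\qquad(T\in\mathcal W).\tag{4.2}$$
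By Lemma 3.2(b),(c) and the density of $\mathcal A_A$, it follows that
$$\limsup_n|\mathbb E[rf_{R,w}]|\le C(R,\lambda)\,\varepsilon\,\|w\|\tag{4.3}$$
for every weakly safe $R$, every $A\supseteq B_0\cup V(R)$, and every $w\in L^2(\mathcal F_A)$.

**Lemma 4.4.** *Fix a diagram $H$, and let $A=B_0\cup V(H)$. Then $n^{v(H)/2}K(r;H)$ converges in $L^2$ to a variable $\rho_H$ that is learnable on $A$. It is zero unless $H$ is balanced.*

*Proof.* The contribution of $x$ is $\lambda^{|H|/2}n^{\delta(H)/2}\kappa(x;H)$, for which the claim follows from Lemma 4.2. It remains to treat $K(f_G;H)$ for a weakly safe $G$.

Exponential tilting shifts the Gaussian mean by $t$, so
$$\mathbb E[h_G(Y)e^{\langle t,Y\rangle}\mid U]=(\sqrt pX+t)^G\,e^{\sqrt p\langle t,X\rangle+|t|^2/2}.$$
Comparing coefficients gives
$$K(f_G;H)=\operatorname{Av}_\iota\sum_{R\le\iota G,\ R\le H}\binom{\iota G}{R}\frac{H!}{(H-R)!}\;p^{|H|/2-|R|}\,\kappa(X^{\iota G-R};H-R).$$

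Group the injections according to which non-root vertices of $G$ they send into $A$, and where. There are boundedly many groups. A group with $s$ such vertices has probability $(1+o(1))n^{-s}$.

Within a group, the average of $X^{\iota G-R}$ converges in $L^2$ to its conditional expectation given $\mathcal U_A$. By (4.1) and Lemma 4.2, the averaged cumulant converges to a variable learnable on $A$.

After multiplication by $n^{v(H)/2}$, the coefficient of this cumulant is asymptotic to a constant times $n^{E/2}$, where
$$E=v(H)-2s-\alpha|H|+2\alpha|R|.$$
Put $B'=B_0\cup V(\iota G)$. Since $R\le\iota G$, we have $v(H)=s+v_{B'}(H-R)$. Therefore
$$E=\delta_{B'}(H-R)-(s-\alpha|R|).$$

If the cumulants in the group are not zero, then $\delta_{B'}(H-R)\le0$ by Lemma 4.2. Also $s-\alpha|R|\ge\delta(R)\ge0$, because $G$ is weakly safe. Thus $E\le0$, which proves convergence.

If $E=0$, then $s=v(R)$, the diagram $R$ is balanced, and $H-R$ is balanced over $B'$. In that case $\delta(H)=0$, and (3.1) shows that $H$ is weakly safe. ∎

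**Lemma 4.5.** *If $H$ is balanced, then $\|\rho_H\|\le C(H,\lambda)\,\varepsilon$.*

*Proof.* Write $1/\mathbb E[e^{\langle t,X\rangle}\mid\mathcal F]=\sum_G\beta_Gt^G/G!$. For $G\le H$, the variable $\beta_G$ is learnable on $A$ and bounded by a constant depending only on $|G|$. Since $e^{\langle t,Y\rangle-|t|^2/2}$ generates the Hermite polynomials,
$$p^{-|H|/2}K(r;H)=\sum_{R\le H}\binom HR\beta_{H-R}\;\mathbb E\big[r\,p^{-|R|/2}h_R(Y)\mid\mathcal F\big].$$

Multiply by $\rho_H$ and take expectations. The variable $r$ is invariant under permutations of $[n]$ that fix $B_0$, so we may average over relabelings of $A$. This gives
$$\mathbb E\big[\rho_H\,p^{-|H|/2}K(r;H)\big]=\sum_{R\le H}\binom HR\,\mathbb E\big[r\,f_{R,\,\rho_H\beta_{H-R}}\big].$$

Because $H$ is balanced, $p^{-|H|/2}=\lambda^{-|H|/2}n^{v(H)/2}$. The left side therefore tends to $\lambda^{-|H|/2}\|\rho_H\|^2$. By (4.3), the right side has limit superior at most $C\varepsilon\|\rho_H\|$. ∎

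Up to relabeling of the non-root vertices, there are finitely many diagrams with at most $D$ edges. Each has at most $n^{v(H)}$ copies in $[n]$, and by symmetry all its copies have the same value of $\|K(r;H)\|$. Lemmas 4.1, 4.4 and 4.5 thus give
$$|\mathbb E[rf]|\le C\varepsilon+o(1)$$
for the optimal degree-$D$ polynomial $f$.

By (4.2), also $|\mathbb E[rf^*]|\le C\varepsilon+o(1)$. Finally,
$$\mathbb E(x-f)^2\ge\|r\|^2+2\,\mathbb E[r(f^*-f)]\ge\mathsf m(\alpha,\lambda)-C\varepsilon-o(1).$$
Letting $\varepsilon\to0$ completes the proof. ∎

## 5 Proof of Theorem 2.4

### 5.1 Lower bound

For $\alpha>k-1$, take $\mathcal G$ trivial. The cumulant $\kappa(x;H)$ vanishes unless every component of $H$ meets the roots. In that case $v(H)\le(k-1)|H|$, and Lemma 4.3 applies.

For $2\le j\le k-1$, let $\mathcal G$ be generated by the $\mathcal P_j$-classes of all the labels. The labels remain independent given $\mathcal G$. Since $\mathcal P_j$ is a fixed point of the refinement, $\phi_{T,\mathcal P_j}=\phi_{\emptyset,\mathcal P_j}$ for all $|T|\le j$.

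Call a vertex of $H$ *private* if it is not a root and lies in exactly one edge, counted with multiplicity. Suppose some edge $e$ has at most $j$ non-private vertices. Averaging over its private labels replaces $X_e$ by a $\mathcal G$-measurable variable in every mixed moment. Hence $\kappa(x;H)=0$.

Otherwise every edge has at most $k-j-1$ private vertices. Every other non-root vertex lies in at least two edges, so
$$v(H)\le\Big(k-\frac{j+1}2\Big)|H|.$$
Lemma 4.3 now gives the lower bound $\mathsf e_j$ for $\alpha>k-\frac{j+1}2$.

### 5.2 Upper bound

Let $2\le j\le k$ and $\alpha<k-j/2$. Call a function of several labels learnable if its value at distinct vertices is learnable on those vertices. Learnable functions are closed under measurable operations. By Lemma 3.1(b) with $G$ empty, they are also closed under averaging out an argument.

We claim that if the relation $\sim$ of a partition $\mathcal P$ is learnable, then so is $\phi_{T,\mathcal P}$ for every $|T|=j$.

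This suffices. Two labels remain equivalent after refinement exactly when they are equivalent before, and exchanging them in any one argument of any $\phi_{T,\mathcal P}$ gives mean squared difference zero. So the refined relation is learnable. By induction, $\phi_{\emptyset,\mathcal P_j}$ is learnable, and $\mathsf m(\alpha)\le\mathsf e_j$.

To prove the claim, fix $T$ and choose one extra root for each position outside $T$. Let $\chi$ be the function of $j$ labels obtained from $\phi_{T,\mathcal P}$ by inserting the labels of these roots. It is one of finitely many functions.

Given a diagram with edges of order $j$, extend each edge by $k-j$ new private vertices. Weight each new vertex by the indicator that its label is equivalent to that of the corresponding extra root, divided by the probability of that class. These weights are learnable. Averaging over the new vertices turns each factor $\phi$ into $\chi$.

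By Lemma 3.1(b), we can therefore learn the conditional expectation of a product of factors $\chi$, with any learnable weight, provided the order-$j$ diagram satisfies
$$v(R)>\alpha_0|R|\quad\text{for all nonempty }R,\qquad\text{where }\alpha_0=\alpha-(k-j)<j/2.\tag{5.1}$$

We use the tensor-squaring construction of [HSS]. Put $d=\lfloor j/2\rfloor$. Split the arguments of $\chi$ as $(a,b,c)$, where $a$ and $b$ have length $d$ and $c$ has length zero or one. Consider the operator on $L^2(\pi^{\otimes2d})$ with kernel
$$Q(a,a';b,b')=\mathbb E_c\big[\chi(a,b,c)\chi(a',b',c)\big].$$

The kernel of $(QQ^*)^\ell Q$ corresponds to a diagram with two rows of $2\ell+1$ edges. Consecutive edges in a row share $d$ vertices, and the two edges in a column share the vertex $c$, if there is one. The $4d$ vertices at the ends are roots, and every other vertex lies in two edges. For a subdiagram $R$,
$$2v(R)=j|R|+\#\{\text{non-roots covered once by }R\}-\#\{\text{roots covered by }R\}.$$

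Suppose $R$ contains neither row completely. Each group of $d$ covered roots then begins a run of edges of $R$ along its row. This run ends at $d$ vertices covered once, and different runs end at different vertices. Hence $v(R)\ge j|R|/2$.

If $R$ contains a row, then $|R|\ge2\ell+1$ and $v(R)\ge j|R|/2-2d$. Thus (5.1) holds for all $\ell\ge\ell_0$, for some $\ell_0$.

Choose a polynomial divisible by $z^{\ell_0}$ that equals one at every nonzero eigenvalue of every possible $QQ^*$. It expresses $Q$ as a fixed linear combination of the operators $(QQ^*)^\ell Q$ with $\ell\ge\ell_0$. So $Q$ is learnable.

Now regard $\chi$ as an operator with rows $(a,b)$ and columns $c$. The kernel of $\Gamma=\chi\chi^*$ is $Q$ with its arguments reordered. The projection $\Pi$ onto the range of $\Gamma$ is a polynomial in $\Gamma$ without constant term, and one polynomial works for all possible $\chi$. Hence the kernel of $\Pi$ is learnable. Finally,
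$$\chi(a,b,c)=\mathbb E_{a',b'}\big[\Pi(a,b;a',b')\,\chi(a',b',c)\big].$$
This uses one edge with $2d\ge j/2$ non-root vertices, so (5.1) holds. The claim follows.

Theorem 2.2(a) and the lower bounds of Section 5.1 now give Theorem 2.4. ∎

## 6 Proof of Theorem 2.5

The construction uses the description of mod-2 fillings as surfaces, as in [BLP]. The exponent $1/2$ is the one that governs simple connectivity of random 2-complexes [BHK].

### 6.1 The model

We may assume that $W$ is nonempty. Add $ss^{-1}$ and $s^{-1}s$ to the relators, for every generator $s$. Introduce a letter $[u]$ for each word $u$ that is a generator, the inverse of a generator, or a possibly empty prefix of $W$ or of a relator. Put $a_0=[\emptyset]$ and $a_1=[W]$.

The *rules* are the triples $([u],[u'],[uu'])$ whose entries are all letters, and the triples $([u],a_0,a_0)$ for relators $u$. Every rule $(a,b,c)$ satisfies $ab=c$ in $\mathsf G$.

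Conversely, the semigroup presented by these relations has identity $a_0$, is generated by the generators of $\mathsf G$ and their inverses, and satisfies all the relators. It is therefore $\mathsf G$. Thus $W=1$ if and only if $a_1$ can be turned into $a_0$ by replacements $ab\leftrightarrow c$.

Take independent uniform signs $\sigma_i$ for vertices, and $\theta^a_{ij}$ for letters $a$ and ordered pairs $i\ne j$. These fit Section 2.1, since $U_{\{i\}}$ and $U_{\{j\}}$ can be compared to orient a pair. There is one array for each rule, and one more array:
$$X^{abc}_{ijl}=\theta^a_{ij}\theta^b_{jl}\theta^c_{il},\qquad X^*_{ij}=\sigma_i\,\theta^{a_1}_{ij}\theta^{a_0}_{ij}.$$
The target is $x=\sigma_1$. We picture the two kinds of edges as triangles and digons with directed, lettered sides.

### 6.2 Upper bound

Suppose $W=1$, and take a sequence of replacements from $a_1$ to $a_0$. Write each intermediate word along a simple path from vertex $1$ to vertex $2$. A replacement $c\to ab$ inserts a fresh vertex, and $ab\to c$ removes a vertex. Each step defines a triangle, whose *middle* is the inserted or removed vertex.

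Let $H$ consist of these triangles and the digon at $(1,2)$. The product telescopes to $X^H=\sigma_1$. We check that $H$ is safe over $\{1\}$ for $\alpha=1/2$.

Every vertex other than $1,2$ is the middle of exactly two steps. So a nonempty subdiagram $R$ with $s$ triangles has $\mu\ge s/2$ distinct middles. There are three cases.

- If $R$ contains the digon, it also covers vertex $2$. Then $v(R)\ge\mu+1>(s+1)/2$.
- If $R$ has no digon and $\mu>s/2$, then $v(R)>|R|/2$.
- Otherwise $R$ contains the insertion step of its earliest middle. The other two vertices of that triangle are not middles of $R$, and at least one is not the root. Thus $v(R)\ge\mu+1>|R|/2$.

Lemma 3.2(a) gives $f_H\to\sigma_1$ in $L^2$, which proves (a).

### 6.3 Lower bound

In a parity model, call a set $S$ of edges a *certificate* if $\prod_{e\in S}X_e=x$ identically. The following lemmas are proved in Appendix B. The first is a low-degree form of the information-percolation bounds of [AB, PW].

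**Lemma 6.1.** *Consider a parity model with $p\le1$. Let $f$ be a linear combination of monomials $Y^H$ from a family $\mathcal H$. Then*
$$\mathbb E(x-f)^2\ge1-\sum_S(2p)^{|S|},$$
*where $S$ runs over the inclusion-minimal certificates contained in some member of $\mathcal H$.*

The *Euler genus* of a closed connected surface is two minus its Euler characteristic.

**Lemma 6.2.** *The number of ways to glue the sides of a $2\nu$-gon in pairs, with either orientation for each pair, to obtain Euler genus $h$ is at most $C^\nu\nu^h$, for an absolute constant $C$.*

In a certificate, every observation involves at least two signs $\theta$, and each of these occurs in another observation. The associated bipartite graph therefore has a cycle. Lemma 6.1 proves (c).

For (b), suppose $W\ne1$, and let $S$ be a minimal certificate with $t$ edges. Pair up the occurrences of each latent sign, leaving one occurrence of $\sigma_1$ unpaired. The resulting *pairing graph* on $S$ is connected, because the component of the unpaired occurrence is itself a certificate.

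Glue the triangles and digons along paired sides, respecting directions. This produces closed connected surfaces $\Sigma_1,\dots,\Sigma_L$. Let $\Sigma_\ell$ have $F_\ell$ triangles, $d_\ell$ digons and Euler genus $h_\ell$. By Euler's formula it has $2-h_\ell+F_\ell/2$ vertices.

Connectivity of the pairing graph gives $d_\ell\ge1$. We cannot have both $d_\ell=1$ and $h_\ell=0$. Otherwise the complement of the open digon would be simply connected and tiled by rules, which would give $a_1=a_0$ in $\mathsf G$. Hence every term in
$$\Delta=\sum_{\ell=1}^L\Big(h_\ell+\frac{d_\ell}2-1\Big)$$
is nonnegative. The total number of digons is odd, so some $d_\ell$ is odd. Therefore $\Delta\ge1/2$.

We now count certificates with given $t$ and $\Delta$. Choose a spanning tree of the pairing graph that contains a spanning tree of the side-pairings of each surface. It uses exactly $L-1$ pairings of signs $\sigma$. The certificate is determined by the following data.

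1. *The tree.* Root it at the unpaired occurrence. Each node has one of $N$ types and three occurrences of signs. Record its type, the occurrence leading to its parent, and which of the other two lead to children. This gives at most $(12N)^t$ possibilities.

2. *The remaining side-pairings.* The tree assembles $\Sigma_\ell$ into a polygon with $2\nu_\ell=F_\ell+2$ sides, and $\sum_\ell\nu_\ell\le t$. There are at most $\prod_\ell(\nu_\ell+1)\le2^t$ choices of the genera. For each choice, Lemma 6.2 allows at most $C^t\,t^{\sum_\ell h_\ell}$ gluings.

3. *The remaining pairings of signs $\sigma$.* There are $y=\sum_\ell(d_\ell/2-1)+1/2$ of these, giving at most $t^y$ possibilities.

4. *The vertex labels.* The $L-1$ tree pairings identify vertices of different surfaces, and one vertex has label $1$. This leaves $\sum_\ell(1-h_\ell+F_\ell/2)=t/2-\Delta$ free labels.

The number of certificates is therefore at most
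$$(C_1N)^t\,t^{\Delta+1/2}\,n^{t/2-\Delta},$$
where $C_1$ is an absolute constant, which we take to be an integer.

Set $\lambda_0=1/(4C_1N)$. For $\lambda\le\lambda_0$, the sum in Lemma 6.1 over certificates of size at most $n/2$ is at most
$$\sum_{t\le n/2}2^{-t}\sqrt t\sum_{\Delta\in\{\frac12,1,\frac32,\dots\}}(t/n)^\Delta=O(n^{-1/2}).$$
The zero polynomial has error one, so (b) follows. ∎

## Appendix A. Proof of Corollary 2.3

Take one representative of each safe diagram over $[k]$ with at most $L$ edges. Let $\mathbf f$ and $\mathbf g$ be the vectors of the corresponding $f_H$ and $g_H$. Let $e_0$ be the edge $(1,\dots,k)$.

Form $H+e_0$ and $H+H'$, using disjoint non-root vertices in the latter. Both are safe over the empty set, by (3.1) and $\alpha<k$. Let $\hat c_H$ and $\hat M_{HH'}$ be their diagram polynomials with no roots. Lemma 3.2(a) gives
$$\mathbf f\to\mathbf g,\qquad\hat c\to\mathbb E[x\mathbf g\mid\mathcal U_\emptyset],\qquad\hat M\to\mathbb E[\mathbf g\mathbf g^{\mathsf T}\mid\mathcal U_\emptyset]$$
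in probability.

Put $\hat b=(\hat M+I/L)^{-1}\hat c$, or zero if the matrix is singular. Let $\hat x_L$ be $\langle\hat b,\mathbf f\rangle$ clipped to $[-1,1]$. The limit of $\hat b$ minimizes
$$\mathbb E\big[(x-\langle b,\mathbf g\rangle)^2\mid\mathcal U_\emptyset\big]+|b|^2/L.$$

Clipping cannot increase the error. By bounded convergence, the limiting error is thus at most $\|x-\langle b,\mathbf g\rangle\|^2+|b|^2/L$ for every deterministic $b$. Let $L\to\infty$ and apply Lemma 3.1(a). ∎

## Appendix B. Proof of the lemmas for Theorem 2.5

*Proof of Lemma 6.1.* The variables $\eta_e=X_eY_e$ are i.i.d. $\mathcal N(\sqrt p,1)$ and independent of the latent signs. Put $F(\eta)=\mathbb E[xf\mid\eta]$. Jensen's inequality gives $\mathbb E(x-f)^2\ge\mathbb E(1-F)^2$.

The function $F$ is a combination of monomials $\eta^H$ with $H\in\mathcal H$ and $X^H=x$. Each of these is odd in every coordinate of some minimal certificate contained in $H$.

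Let $O$ be the subspace of odd functions in $L^2(\mathcal N(\sqrt p,1))$. The projection of the constant $1$ onto $O$ is $\tanh(\sqrt p\,\eta)$, because $(1-\tanh z)e^z$ is even. Its squared norm $q$ satisfies $q\le p(1+p)\le2p$.

Decompose the product space into the orthogonal subspaces
$$L_J=\bigotimes_{e\in J}O\ \otimes\ \bigotimes_{e\notin J}O^\perp,$$
indexed by sets $J$ of edges. The squared norm of the component of $1$ in $L_J$ is the probability of $J$ when edges are selected independently with probability $q$.

The component of $F$ in $L_J$ is zero unless $J$ contains one of the certificates in the statement. So $\mathb E(1-F)^2$ is at least the probability that the random set contains none of them. A union bound finishes the proof. ∎

*Proof of Lemma 6.2.* Let $Z$ be a $\nu\times\nu$ GOE matrix, with $\mathbb E Z_{ij}Z_{i'j'}=\delta_{ii'}\delta_{jj'}+\delta_{ij'}\delta_{ji'}$. Wick's formula expresses $\mathbb E\operatorname{tr}Z^{2\nu}$ as a sum over all gluings. A gluing of Euler genus $h$ has $\nu+1-h$ vertices and contributes $\nu^{\nu+1-h}$.

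The bound $\mathbb E\|Z\|_{\rm op}=O(\sqrt\nu)$ and Gaussian concentration give
$$\mathbb E\operatorname{tr}Z^{2\nu}\le\nu\,\mathbb E\|Z\|_{\rm op}^{2\nu}\le\nu(C\nu)^\nu.$$
Dividing by $\nu^{\nu+1-h}$ gives the claim. ∎
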